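\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Poisson equilibria of iterated cluster point processes with regulated family sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Felsenstein observed that a population placed as a Poisson process does not remain Poisson under independent branching and dispersal. Kingman showed that it does not help to let the means of Poisson family sizes depend on the configuration. We allow an arbitrary translation invariant regulation of the family sizes, while generations do not overlap and children are displaced independently with density $f$ on $\R^d$. We prove that a regulation other than ``one child each'' can keep the population exactly Poisson, at some intensity, if and only if the set where the Fourier transform of $f$ is non-zero has finite volume. At all intensities above an absolute constant times this volume, the family size of a typical individual can moreover be exactly Poisson with mean one. The regulation must have infinite range. Normal dispersal is excluded by our criterion, but becomes possible if some individuals are retained. For intensity $\rho$ and variance $\sigma^2$ with $\sigma^2\rho^{2/d}$ large, and with at least a third of the individuals childless, the fraction that has to be retained is $\exp\{-\Theta(\sigma^2\rho^{2/d})\}$.
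\end{abstract}

\noindent{\small Mathematics Subject Classification: Primary 60G55; Secondary 60J80, 92D25.}

\section{Introduction}

We study a population in $\R^d$ whose generations $G_0,G_1,\ldots$ form a Markov chain of point processes, and ask whether every generation can be completely spatially random. Fix a probability density function (PDF) $f$ on $\R^d$, and let $G$ be a stationary Poisson process with intensity $\rho\in(0,\infty)$. The next generation $G'$ arises in two steps.
\begin{enumerate}
\item[(a)] Regulation: Each $x\in G$ receives a family size $N(x)\in\{0,1,\ldots\}$. The family sizes may depend on each other, on all of $G$, and on further randomness. We only require that the marked point process $(G,N)$ is stationary.
\item[(b)] Independent dispersal: Conditional on $(G,N)$, each $x$ is replaced by $N(x)$ children. The displacements of all children from their parents are independent and identically distributed (IID) with PDF $f$.
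\end{enumerate}
We write $\PP^0$ and $\E^0$ for Palm probabilities and means, which refer to a typical point. The \emph{family size distribution} is the law of $N$ under $\PP^0$. We call the regulation \emph{balanced} if $G'$ is again a stationary Poisson process with intensity $\rho$. Using the conditional law of $N$ given $G$ afresh in every generation, we then get a Markov chain with the Poisson process as an equilibrium. The \emph{trivial} regulation $N\equiv1$ is always balanced. The question is whether there is any other.

This question comes from Felsenstein's criticism \cite{Fel} of Mal\'ecot's model of isolation by distance and from Kingman's response \cite{King}. Both are discussed by M{\o}ller and Christoffersen \cite{MC}, whose paper is our starting point. The answers of Felsenstein and Kingman are negative, for particular classes of regulations. We show that the general answer is decided by the volume of the set
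\[
S_f=\{\omega\in\R^d:\hat f(\omega)\ne0\},\qquad
\hat f(\omega)=\int e^{-2\pi i\,\omega\cdot x}f(x)\dd x .
\]
If $|S_f|=\infty$, only the trivial regulation is balanced. If $|S_f|<\infty$ and $\rho$ exceeds an absolute constant times $|S_f|$, there is a balanced regulation whose family size distribution is exactly Poisson with mean one. For such $f$ and $\rho$, Mal\'ecot's postulates thus become consistent once family sizes may depend on each other and on the positions.

Section~\ref{s:related} comments on the assumptions and on earlier work. Section~\ref{s:main} states and proves the characterisation. Section~\ref{s:normal} treats normal dispersal, where $S_f=\R^d$, and determines how much overlap between generations is then needed. Appendices~\ref{a:sampling} and~\ref{a:diagonal} prove two inequalities for Poisson processes.

\section{Assumptions and related work}\label{s:related}

Items (i)--(iii) describe earlier work on the population model.
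\begin{enumerate}
\item[(i)] In Felsenstein's formulation \cite{Fel}, Mal\'ecot assumed that (I) the individuals form a stationary Poisson process, (II) they have independent Poisson family sizes with mean one, and (III) children disperse independently. Felsenstein showed that (II) and (III) create clumps and so contradict (I).

\item[(ii)] Kingman \cite{King} let the family sizes be conditionally independent Poisson variables with means $b(x,G)$, and found that $G'$, now a Cox process, still cannot be a stationary Poisson process; see \cite[Section~2, item~(vi)]{MC}. He recovered (I) by letting the dispersal law depend on the configuration. We keep (III) and leave the class of Cox processes instead.

\item[(iii)] Shimatani \cite{Shi} and M{\o}ller and Christoffersen \cite{MC} keep reproduction independent, make it subcritical and add noise. The equilibrium constructed in \cite{MC} is in general not Poisson. Local competition \cite{Eth} and reproduction through extinction and recolonisation events \cite{BEV} are other ways to control the clumps. Closest to our question, Fournier and M\'el\'eard \cite{FM} obtain a Poisson equilibrium in continuous time, by detailed balance, when deaths are due to competition with the same kernel as dispersal. There parents survive their reproduction. We know of no earlier non-trivial example under (a)--(b).
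\end{enumerate}
Items (iv)--(v) concern the scope of our results.
\begin{enumerate}
\item[(iv)] We have $|S_f|=\infty$ if $f$ is infinitely divisible, since $\hat f$ then has no zeros. The same holds if $f$ has an exponential moment, since $\hat f$ is then real analytic. This covers the kernels of the Thomas and Mat\'ern cluster processes. On the other hand, convolution with Fej\'er kernels shows that the PDFs with bounded $S_f$ are dense among all PDFs in $L^1$. For each $\vartheta<1$, some of them decay as fast as $\exp(-\|x\|^\vartheta)$ \cite{Ing}.

\item[(v)] Our regulations come from a separation argument and are not explicit. They have infinite range, which is unavoidable (Section~\ref{s:nec}). We do not study convergence from non-Poisson initial states. When $|S_f|$ is finite and $\rho/|S_f|$ is small, we bound the fraction of childless individuals but do not decide whether it must vanish.
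\end{enumerate}
Finally, we record the sources of our methods.
\begin{enumerate}
\item[(vi)] Lagarias and Rodgers \cite{LR} showed that IID Poisson counts on a fine lattice cannot be told from a Poisson process by band-limited correlations. We use the same phenomenon, but our parents must themselves be Poisson and so leave arbitrarily large holes. Point processes with a spectral gap cannot have such holes \cite{GL}, and we work instead with a signed measure having a spectral gap. The reading of $|S_f|$ as a number of degrees of freedom per unit volume goes back to Landau \cite{Lan}. Appendix~\ref{a:diagonal} adapts the decoupling and symmetrisation used for random submatrices in \cite{RV}.
\end{enumerate}

\section{Non-overlapping generations}\label{s:main}

\subsection{Preliminaries}

We write $\xi(h)=\int h\dd\xi$, $\tilde f(x)=f(-x)$, $s_\pm=\max(\pm s,0)$ and $Q_t=[0,t)^d$. Let $\xi$ be a stationary random signed measure which is \emph{square integrable}, meaning that $\E\{|\xi|(Q_1)^2\}<\infty$. The Fourier transform of its reduced second moment measure is a non-negative measure $\Gamma_\xi$, and
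\[
\E\{\xi(h)^2\}=\int|\hat h|^2\dd\Gamma_\xi
\]
for real Schwartz functions $h$; see \cite[Chapter~8]{DVJ}. For a Poisson process with intensity $\rho$, this measure is $\rho\dd\omega+\rho^2\delta_0$. For real $g\in L^1$, Fubini's theorem gives $\Gamma_{\xi*g}=|\hat g|^2\Gamma_\xi$. Hence, for an open set $S$ containing $0$,
\begin{equation}\label{e:gap}
\Gamma_\xi(S)=0\quad\Longrightarrow\quad \xi*g=0\ \text{ almost surely if $\hat g$ vanishes outside $S$.}
\end{equation}
Taking $\int g=1$ shows that $\xi$ then has mean zero.

We need two lemmas, which are proved in the appendices. The first says that a field with few frequencies is sampled fairly by a Poisson process, even if the field depends on that process.

\begin{lemma}\label{l:sampling}
Let $\eta$ be a stationary Poisson process with intensity $\lambda$ and with IID marks $\bar w(y)\in[0,1]$ independent of the positions. Put $a=\lambda\E\bar w$. Let $Y$ be a bounded measurable random field, jointly stationary with $(\eta,\bar w)$. Let $\psi$ be a real even Schwartz function such that $\hat\psi$ has compact support $F$. Then $u=\min\{(\psi*Y)_-,1\}$ satisfies
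\[
\bigl|a\,\E u(0)-\lambda\,\E^0\{\bar w(0)u(0)\}\bigr|\le C_0\sqrt{\lambda|F|},
\]
where $C_0$ is an absolute constant.
\end{lemma}

The second lemma concerns the opposite situation of many frequencies. Let $\kappa$ be an even smooth function with compact support, $0\le\kappa\le\delta$ and $\int\kappa=1$. Let $k$ be its inverse Fourier transform, so that $k(0)=1$ and $\int k^2\le\delta$. Consider real marks $u,v$ on $G$, jointly stationary with $G$, such that $\xi_u=\sum_{x\in G}u(x)\delta_x$ and $\xi_v$ are square integrable. By Campbell's theorem and dominated convergence, the limit
\[
B(u,v)=\lim_{t\to\infty}\frac1{\rho t^d}\,\E\sum_{x,y\in G\cap Q_t}u(x)v(y)k(x-y)
\]
exists. It is a symmetric bilinear form, and $B(v,v)=\rho^{-1}\int\kappa\dd\Gamma_{\xi_v}\ge0$.

\begin{lemma}\label{l:diagonal}
If $|u|\le1$, then
\[
|B(u,v)-\E^0(uv)|\le5\sqrt{\rho\delta}\,\bigl\{B(v,v)+\E^0(v^2)\bigr\}^{1/2}.
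\]
\end{lemma}

\subsection{First main result}

\begin{theorem}\label{t:main}
Let $d\ge1$, let $f$ be any PDF on $\R^d$, and let $\rho>0$.
\begin{enumerate}
\item[\rm(A)] Every balanced regulation has $\E^0N=1$, $\E^0(N^2)<\infty$ and
\begin{equation}\label{e:nec}
\PP^0(N=0)\le45\sqrt{\rho\,\E^0(N^2)/|S_f|}.
\end{equation}
In particular, if $|S_f|=\infty$, only the trivial regulation is balanced.
\item[\rm(B)] Let $A\ge1$, and let $(p_i)_{i\ge0}$ be a distribution with mean one such that
\begin{equation}\label{e:ratio}
(i+1)p_{i+1}\le Ap_i,\qquad i\ge1 .
\end{equation}
If $\rho\ge C_A|S_f|$, where $C_A$ depends only on $A$, there is a balanced regulation with family size distribution $(p_i)$. With $A=1$ this covers the Poisson distribution with mean one.
\item[\rm(C)] Let $\varepsilon>0$. If $\rho\ge C'_\varepsilon|S_f|$, where $C'_\varepsilon$ depends only on $\varepsilon$, there is a balanced regulation with the following two properties. Its family size distribution is Poisson with mean one. It has a stationary coupling with IID Poisson marks $K(x)$ of mean one, independent of $G$, such that $\PP^0(N\ne K)\le\varepsilon$.
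\end{enumerate}
\end{theorem}

Thus a non-trivial balanced regulation exists for some $\rho$ if and only if $|S_f|<\infty$. By (A) and (B), the intensity needed for Poisson family sizes is $|S_f|$ up to absolute constants, whatever the dimension. By (C), at high intensity it suffices to alter a small fraction of the family sizes in Mal\'ecot's model.

The regulations in (B) and (C) involve one random choice for the whole generation, and we do not claim that they are spatially ergodic. Proposition~\ref{p:simple} gives an ergodic regulation whose family sizes are approximately Poisson.

\subsection{Proof of part (A)}\label{s:nec}

Put $\xi=\sum_{x\in G}N(x)\delta_x$. Comparing intensities gives $\E^0N=1$. Conditional on $(G,N)$, the variable $G'(h)$ has mean $\xi(\tilde f*h)$ and variance $\xi\{\tilde f*h^2-(\tilde f*h)^2\}$. If $h\ge0$ is continuous, compactly supported and non-zero, then $\tilde f*h$ is bounded below by a positive constant on some ball. Since $\E\{G'(h)^2\}<\infty$, it follows that $\xi$ is square integrable, and so $\E^0(N^2)<\infty$. For real Schwartz functions $h$ we get
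\[
\E\{G'(h)^2\}=\E\{\xi(\tilde f*h)^2\}+\rho\int(1-|\hat f|^2)|\hat h|^2 .
\]
As $G'$ is Poisson, $|\hat f|^2\Gamma_\xi=\rho|\hat f|^2\dd\omega+\rho^2\delta_0$. Hence
\begin{equation}\label{e:flat}
\Gamma_\xi=\rho\dd\omega\quad\text{on }S_f\setminus\{0\}.
\end{equation}

Let $\delta>1/|S_f|$. The set $S_f\setminus\{0\}$ is open and symmetric, so we can choose $\kappa$ in Lemma~\ref{l:diagonal} with support in it. Then $B(N,N)=1$ by \eqref{e:flat}. Put $s=\sqrt{\rho\delta}$ and $u=\one\{N\ge1\}$, and suppose $s\le1$. The lemma gives $B(u,u)\le1+5\{B(u,u)+1\}^{1/2}$, whence $B(u,u)+1\le36$. Using the lemma again, together with $\E^0(uN)=1\le\E^0(N^2)$, we obtain
\[
B(u,u)\le\PP^0(N\ge1)+30s,\qquad B(u,N)\ge1-5s\sqrt{2\E^0(N^2)} .
\]
Therefore
\[
0\le B(N-u,N-u)\le-\PP^0(N=0)+45s\sqrt{\E^0(N^2)} .
\]
The resulting bound on $\PP^0(N=0)$ is obvious if $s>1$. Letting $\delta\downarrow1/|S_f|$ proves \eqref{e:nec}. If $|S_f|=\infty$, then $N\ge1$ and $\E^0N=1$, so $N\equiv1$.\hfill$\square$

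\medskip
Equation \eqref{e:flat} also rules out a finite range of dependence, for every $f$. Indeed, suppose the reduced covariance measure of $\xi$ has compact support. Its Fourier transform is entire and equals $\rho$ on an open set, so the measure is $\rho\delta_0$. Its atom at the origin is $\rho\E^0(N^2)$. Hence $\E^0(N^2)=1$ and $N\equiv1$.

\subsection{Balancing births against deaths}

The next proposition matches extra births at the points of a Poisson process with a diffuse pattern of childlessness, exactly at all frequencies in a given set. \emph{Equivariant} means measurable and commuting with translations.

\begin{proposition}\label{p:balance}
Let $S\ni0$ be a symmetric open set of finite volume. Let $(\eta,\bar w)$, $\lambda$ and $a$ be as in Lemma~\ref{l:sampling}. Let $w$ be further marks, jointly stationary with $(\eta,\bar w)$, such that $\bar w\le w\le1$. Then there are equivariant functions $\alpha(y)\in[0,1]$, $y\in\eta$, and $\gamma(x)\in[0,1]$, $x\in\R^d$, of $(\eta,w)$ alone, such that
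\[
\Delta=\sum_{y\in\eta}w(y)\alpha(y)\delta_y-a\gamma(x)\dd x
\]
satisfies
\begin{equation}\label{e:balance}
\Gamma_\Delta(S)=0\qquad\text{and}\qquad a\,\E\{1-\gamma(0)\}\le C_0\sqrt{\lambda|S|}.
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ and $P^0$ be the law and the Palm law of $(\eta,w)$. Equivariant functions are determined by their values at the origin. So the candidates $(\alpha,\gamma)$ form a convex, weakly compact set $\mathcal K\subset L^2(P^0)\times L^2(P)$. Each candidate gives a square integrable $\Delta$. Put $\ell_0=C_0\sqrt{\lambda|S|}$.

Fix a real even Schwartz function $\psi$ such that $\hat\psi$ has compact support in $S$. The linear map $(\alpha,\gamma)\mapsto\Delta(\psi)$ is bounded into $L^1(P)$, by Campbell's theorem. Hence
\[
\mathcal C=\bigl\{\bigl(\Delta(\psi),\,a\E\{1-\gamma(0)\}\bigr):(\alpha,\gamma)\in\mathcal K\bigr\}
\]
is a convex, weakly compact subset of $L^1(P)\times\R$. We claim that it meets $\{0\}\times(-\infty,\ell_0]$.

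If not, the Hahn--Banach theorem gives $Y(0)\in L^\infty(P)$ and $c\ge0$ with
\[
\E\{Y(0)\Delta(\psi)\}+ca\,\E\{1-\gamma(0)\}>c\ell_0\qquad\text{on }\mathcal K .
\]
The choice $\alpha=\gamma=0$ shows that $c>0$, so we may take $c=1$. Extend $Y(0)$ equivariantly to a field $Y$, and put $\varphi=\psi*Y$. By the refined Campbell theorem and stationarity, the inequality reads
\begin{equation}\label{e:dual}
\lambda\,\E^0\{w(0)\alpha(0)\varphi(0)\}+a\,\E\bigl[1-\gamma(0)\{1+\varphi(0)\}\bigr]>\ell_0 .
\end{equation}
Take $\alpha=\one\{\varphi<0\}$ and $\gamma=\one\{\varphi>-1\}$, and let $u=\min(\varphi_-,1)$. Then
\[
w\alpha\varphi=-w\varphi_-\le-\bar wu,\qquad 1-\gamma(1+\varphi)=1-(1+\varphi)_+\le u .
\]
By Lemma~\ref{l:sampling}, the left side of \eqref{e:dual} is at most $\ell_0$. This contradiction proves the claim.

Now choose such functions $\psi_1,\psi_2,\ldots$ so that $\hat\psi_{n+1}=1$ on the support of $\hat\psi_n$, and so that these supports exhaust $S$. Let $\mathcal K_n$ consist of the candidates with $\Delta(\psi_n)=0$ almost surely and $a\E\{1-\gamma(0)\}\le\ell_0$. These sets are non-empty and weakly compact. The first condition says that $\int|\hat\psi_n|^2\dd\Gamma_\Delta=0$, so they decrease with $n$. Any element of their intersection satisfies \eqref{e:balance}.
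\end{proof}

We use the proposition through the following operation, called a \emph{round of length $\tau>0$}. Let $(\eta,w)$ be measurable with respect to a $\sigma$-field $\mathcal F$. Let $H$ be a stationary Poisson process with intensity $\tau a$, independent of $\mathcal F$. Conditional on $\mathcal F$ and $H$, and independently for all individuals,
\begin{itemize}
\item each $y\in\eta$ has a Poisson number of children with mean $\tau w(y)\alpha(y)$;
\item each $x\in H$ has one child with probability $1-\gamma(x)$, and otherwise none.
\end{itemize}
The children disperse as in (b). Conditional on $\mathcal F$, their places of birth, counted with multiplicity, form a Poisson process with intensity measure $\tau(a\dd x+\Delta)$. So the children form a conditional Poisson process with intensity
\begin{equation}\label{e:round}
\tau(a+\Delta*f).
\end{equation}
If $S=S_f$, this equals $\tau a$ by \eqref{e:gap}. \emph{The children of the round are then a stationary Poisson process with intensity $\tau a$, independent of $\mathcal F$.}

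For any $S$, the children of $H$ have intensity
\begin{equation}\label{e:loss}
\ell=\tau a\,\E\{1-\gamma(0)\}\le\tau C_0\sqrt{\lambda|S|}.
\end{equation}
Since $\Delta$ has mean zero, the children of $\eta$ have intensity $\tau a-\ell$.

\begin{proposition}\label{p:simple}
Suppose $|S_f|<\infty$, and let $K(x)$ be IID Poisson marks with mean one, independent of $G$. There is a spatially ergodic balanced regulation such that $N(x)$ lies between $1$ and $K(x)$ for every $x$, and
\[
\E^0|N-K|\le2C_0\sqrt{|S_f|/\rho}.
\]
\end{proposition}

\begin{proof}
Realise $K(x)$ as the number of points in $[0,1]$ of a unit rate Poisson process on $[0,\infty)$ with first point $T_x$. Let $\eta=\{x\in G:T_x\le1\}$ with marks $w=\bar w=1-T_x$, and let $H=G\setminus\eta$. Then
\[
\lambda=\rho(1-e^{-1}),\qquad a=\rho\int_0^1(1-t)e^{-t}\dd t=\rho e^{-1},
\]
and $H$ is Poisson with intensity $a$, independent of $(\eta,w)$. Apply Proposition~\ref{p:balance} with $S=S_f$.

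Each $y\in\eta$ keeps its first child, and keeps each of its other $K(y)-1$ children with probability $\alpha(y)$. Each $x\in H$ has one child with probability $1-\gamma(x)$. Given $(\eta,w)$, the variables $K(y)-1$ are independent and Poisson with means $w(y)$. So, apart from the first children of $\eta$, this is a round of length one, with $\mathcal F$ generated by $(\eta,w)$ and the positions of those first children.

The first children form a Poisson process with intensity $\lambda$. The round adds an independent one with intensity $a=\rho-\lambda$, so the regulation is balanced. Further, $\rho\E^0|N-K|=2\ell$, and \eqref{e:loss} gives the bound. Finally, $(G,N)$ is an equivariant function of an independently marked Poisson process, hence ergodic.
\end{proof}

\subsection{Proof of parts (B) and (C)}

Fix $\rho$ and $f$ with $|S_f|<\infty$, and let $\mathcal M$ be the set of family size distributions of balanced regulations. We shall obtain $(p_i)$ by mixing elements of $\mathcal M$ with finite support.

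\begin{lemma}\label{l:compact}
The set $\mathcal M$ is convex, and compact under pointwise convergence.
\end{lemma}

\begin{proof}
Convexity follows by choosing between two regulations with an independent coin. Now take a sequence of balanced regulations. The law of $G$ is fixed and the marks have mean one. So along a subsequence the marked processes converge in distribution to a stationary $(G,N)$ with $G$ Poisson and finite marks. The mark distributions converge too, because the counts of $G$ are uniformly integrable.

The associated measures $\xi_n$ converge in distribution to $\xi=\sum N(x)\delta_x$, which has intensity at most $\rho$. Let $h$ be continuous with compact support and $0\le h\le1/2$, and put $g=-\log(1-\tilde f*h)$. The generating functional of the children gives
\[
\E\exp\{-\xi_n(g)\}=\exp\Bigl(-\rho\int h\Bigr).
\]
The function $g$ is continuous and integrable, and all the intensities are at most $\rho$. So the identity passes to the limit, and $(G,N)$ is balanced.
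\end{proof}

\begin{lemma}\label{l:cap}
For $A\ge1$ there is a constant $C_A$ with the following property. If $\rho\ge C_A|S_f|$, then for every $j\ge1$ there is a $\mu_j\in\mathcal M$, concentrated on $\{0,\ldots,j\}$, such that $\mu_j(j)>0$ and
\begin{equation}\label{e:cap}
i!\,\mu_j(i)\le(2A)^{i-j}\,j!\,\mu_j(j),\qquad1\le i<j .
\end{equation}
\end{lemma}

\begin{proof}
The trivial regulation gives $\mu_1$, so let $j\ge2$. Put $D=4A$ and $T=D+2$, and let $\tau=T/m$ for a large integer $m$.

\emph{Construction.} Let $\eta$ be a stationary Poisson process with intensity $\lambda$. Attach to its points independent unit rate Poisson counting processes $\Pi_y$, called clocks. For $r=1,\ldots,m$ put
\[
\bar w_r(y)=\one\{\Pi_y((r-1)\tau)<j-1\},\qquad a_r=\lambda\E\bar w_r .
\]
Choose $\lambda$ so that $\lambda+\tau\sum_ra_r=\rho$. Then $\lambda\ge\rho/(1+T)$. Let $H_1,\ldots,H_m$ be further independent Poisson processes with intensities $\tau a_r$. The parent generation is $G=\eta\cup H_1\cup\dots\cup H_m$.

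Every $y\in\eta$ has a first child, and then $m$ rounds of length $\tau$ follow. Start with $b_0(y)=0$. In round $r$, let
\[
w_r(y)=\one\{\Pi_y(b_{r-1}(y))<j-1\},
\]
which indicates that $y$ has fewer than $j$ children so far. Inductively $b_{r-1}\le(r-1)\tau$, so $w_r\ge\bar w_r$. Proposition~\ref{p:balance} with $S=S_f$ gives functions $\alpha_r,\gamma_r$ of $(\eta,w_r)$. Put $b_r=b_{r-1}+\tau w_r\alpha_r$. In this round, $y$ has $\Pi_y(b_r(y))-\Pi_y(b_{r-1}(y))$ children, and $x\in H_r$ has one child with probability $1-\gamma_r(x)$.

Let $\mathcal F_{r-1}$ be generated by $\eta$, the clocks up to the times $b_{r-1}(y)$, the sets $H_1,\ldots,H_{r-1}$, and all children born before round $r$. Each $b_r$ is $\mathcal F_{r-1}$-measurable. By induction, the unused parts of the clocks are therefore independent unit rate Poisson processes given $\mathcal F_{r-1}$. So each step is a round, and its children form a Poisson process with intensity $\tau a_r$, independent of all earlier children. The regulation is thus balanced. Denote its family size distribution by $\mu$.

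\emph{Few families have size one.} Let $\ell$ now be the total intensity of the children of $H_1,\ldots,H_m$. By \eqref{e:loss},
\[
\ell/\lambda\le C_0T\sqrt{(1+T)|S_f|/\rho}.
\]
In the rest of the proof, probabilities and means refer to the typical point of $\eta$ and its clock $\Pi$. Summing the intensities of births to $\eta$ over the rounds gives
\[
\E\,\Pi(b_m)+\frac\ell\lambda=\tau\sum_{r=1}^m\E\bar w_r
\ge\int_0^T\PP\{\Pi(t)<j-1\}\dd t=\E\min\{\Pi(T),j-1\}.
\]
Put $X=\min\{\Pi(b_m),j-1\}$. The excess $\Pi(b_m)-X$ is at most the number of clock points within time $\tau$ after the $(j-1)$th, so its mean is at most $\tau$. Hence the non-negative integer $\min\{\Pi(T),j-1\}-X$ has mean at most $\tau+\ell/\lambda$. Therefore
\[
\theta:=\frac\rho\lambda\,\mu(1)=\PP(X=0)+\frac\ell\lambda\le e^{-T}+\tau+\frac{2\ell}\lambda .
\]
We can thus choose $C_A$, not depending on $j$, so that $\theta\le e^{-D}/2$ for all large $m$.

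\emph{A mixed Poisson representation.} Run the construction again with the clock of the typical point replaced by a clock without points, leaving $\eta$ and the other clocks unchanged. Let $b$ be the resulting value of $b_m$ at that point. It is independent of $\Pi$. The rules $\alpha_r$ see only $(\eta,w_r)$, so the two runs agree as long as the typical point has fewer than $j$ children. Consequently
\[
X=\min\{\Pi(b),j-1\}.
\]
In particular $\E e^{-b}=\PP(X=0)\le\theta$, and so $\PP(b\ge D)\ge1/2$.

The function $\Phi(t)=j!\,\PP\{\Pi(t)\ge j-1\}$ is increasing, and $\Phi(t)\ge je^{-t}t^{j-1}$. Hence
\[
\frac\rho\lambda\,j!\,\mu([j,\infty))=\E\Phi(b)\ge\frac{\Phi(D)}2\ge j\theta D^{j-1}.
\]
For $2\le i<j$, splitting according to whether $b\ge D$ gives
\[
\frac\rho\lambda\,i!\,\mu(i)=i\,\E(e^{-b}b^{i-1})\le D^{i-j}\,\E\Phi(b)+j\theta D^{i-1}\le2D^{i-j}\,\E\Phi(b).
\]
For $i=1$ the left side is $\theta$, and the final bound holds as well. Since $2D^{i-j}\le(2A)^{i-j}$, we have
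\[
i!\,\mu(i)\le(2A)^{i-j}j!\,\mu([j,\infty)),\qquad1\le i<j .
\]
Also $\mu((j,\infty))\le\tau$. Let $m\to\infty$, and let $\mu_j\in\mathcal M$ be a limit point given by Lemma~\ref{l:compact}. It is concentrated on $\{0,\ldots,j\}$ and satisfies \eqref{e:cap}. As its mean is one, \eqref{e:cap} forces $\mu_j(j)>0$.
\end{proof}

\begin{proof}[Proof of part (B)]
Fix $n$, and define $c_n,c_{n-1},\ldots,c_1$ successively by
\[
\sum_{j=i}^nc_j\mu_j(i)=p_i,\qquad i=n,\ldots,1 .
\]
We show by downward induction that $0\le c_i\le p_i/\mu_i(i)$. By \eqref{e:ratio}, $j!\,p_j\le A^{j-i}i!\,p_i$ for $j>i$. So the induction hypothesis and \eqref{e:cap} give
\[
0\le\sum_{j=i+1}^nc_j\mu_j(i)\le\sum_{j>i}(2A)^{i-j}\frac{j!\,p_j}{i!}\le p_i\sum_{j>i}2^{i-j}=p_i,
\]
as required. Each $\mu_j$ has mean one, so $\sum_jc_j=\sum_{i\le n}ip_i$, which tends to $1$ as $n\to\infty$. The mixtures $\sum_jc_j\mu_j/\sum_jc_j$ belong to $\mathcal M$ and converge to $p_i$ at every $i\ge1$. By Lemma~\ref{l:compact}, $(p_i)\in\mathcal M$.
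\end{proof}

\begin{proof}[Proof of part (C)]
Let $p_i=e^{-1}/i!$ and $0<\varepsilon<1$. Let $\mu$ be the family size distribution in Proposition~\ref{p:simple}, and put $\varepsilon_0=2C_0\sqrt{|S_f|/\rho}$. We have $\mu(i)\le p_i+\varepsilon_0$ for all $i$. For $i\ge2$ we also have $\mu(i)\le\PP(K\ge i)\le(1+1/i)p_i$. So if $\rho/|S_f|$ is large in terms of $\varepsilon$, then $\varepsilon_0\le\varepsilon$ and $\mu(i)\le(1+\varepsilon/2)p_i$ for all $i$.

Then $p'_i=\{p_i-(1-\varepsilon)\mu(i)\}/\varepsilon$ lies between $p_i/2$ and $p_i/\varepsilon$. Thus $(p'_i)$ is a distribution with mean one which satisfies \eqref{e:ratio} with $A=2/\varepsilon$. With probability $1-\varepsilon$ use the regulation of Proposition~\ref{p:simple}. Otherwise use the regulation given by (B) for $(p'_i)$, with the marks $K$ drawn independently. The mixture is balanced, has family size distribution $(p_i)$, and satisfies $\PP^0(N\ne K)\le2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof.
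\end{proof}

\section{Normal dispersal with retention}\label{s:normal}

In this section $f$ is the PDF of $d$ independent centred normal variables with variance $\sigma^2$, the case emphasised in \cite{Fel,Shi,MC}. By Theorem~\ref{t:main}(A), no non-trivial regulation is balanced. We therefore add the retention step of \cite{MC}, and allow it to be regulated too.
\begin{enumerate}
\item[(c)] Retention: In (a), each $x\in G$ also receives a mark $R(x)\in\{0,1\}$, with $(G,N,R)$ stationary. The dispersal in (b) is conditional on $(G,N,R)$. The next generation consists of the children and the points with $R(x)=1$.
\end{enumerate}
``Balanced'' keeps its meaning. To stay away from the trivial regulation we require $\PP^0(N=0)\ge1/3$; in Mal\'ecot's model this probability is $e^{-1}>1/3$. Let $q_*$ be the infimum of $\PP^0(R=1)$ over all such balanced regulations.

\subsection{Second main result}

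\begin{theorem}\label{t:normal}
There is a constant $C_d$, depending only on $d$, such that for $\sigma^2\rho^{2/d}\ge C_d$,
\[
\exp\bigl(-C_d\,\sigma^2\rho^{2/d}\bigr)\le q_*\le\exp\bigl(-\sigma^2\rho^{2/d}/C_d\bigr).
\]
\end{theorem}

In the plane, $4\pi\sigma^2\rho$ is Wright's neighbourhood size. The overlap of generations needed for an exact Poisson equilibrium is thus exponentially small in the neighbourhood size.

\subsection{Proof of Theorem~\ref{t:normal}}

By scaling we take $\rho=1$, and we assume $\sigma\ge1$. The positive constants $c$ and $C$ depend only on $d$ and may change from line to line.

\emph{Upper bound.} Let $0<q\le1/100$. Split $G$ independently into a reserve with intensity $2q$ and a main part. On the main part use the construction of Proposition~\ref{p:simple}, with $S_f$ replaced by a fixed open ball $S$ centred at $0$. We take $S$ so small that $N\ne K$ for at most one percent of the main part. Then at least a fraction $0.98(e^{-1}-0.01)>1/3$ of $G$ is childless. By \eqref{e:round}, the children of the round have conditional intensity $a+\Delta*f$. We use the reserve to cancel $\Delta*f$.

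Take a Schwartz function $\psi\ge0$ with $\int\psi=1$, $\psi(0)>0$ and $\hat\psi$ supported in $S$. By \eqref{e:gap} and continuity, the positive and negative parts of $\Delta$ satisfy $\Delta_+*\psi=\Delta_-*\psi\le1$ everywhere. So almost surely $|\Delta|$ gives mass at most $C$ to every unit cube.

Let $\chi$ be real, even and smooth, with compact support in $S$ and $\chi=1$ near $0$. Define a real Schwartz function $g$ by
\[
\hat g=(1-\chi)\hat f/(1-\hat f),\qquad\text{where }\hat f(\omega)=\exp(-2\pi^2\sigma^2\|\omega\|^2).
\]
Since $\hat g$ vanishes on a fixed ball around $0$, its derivatives of order at most $d+1$ have $L^1$ norm at most $Ce^{-c\sigma^2}$. Thus $|g(x)|\le Ce^{-c\sigma^2}(1+\|x\|)^{-d-1}$, and so $|\Delta*g|\le Ce^{-c\sigma^2}$ everywhere. Let $q$ equal this last bound, which is at most $1/100$ for large $\sigma$. Then
\[
r(x)=\frac12-\frac{\Delta*g(x)}{2q}\in[0,1].
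\]

A point $x$ of the reserve is retained, without children, with probability $r(x)$. Otherwise it has exactly one child. The Fourier transform of $f-(g-g*f)$ is $\chi\hat f$, so $\Delta*(g-g*f)=\Delta*f$ by \eqref{e:gap}. Conditional on $\mathcal F$, the reserve therefore contributes an independent Poisson process with intensity
\[
2q\{r+(1-r)*f\}=2q-\Delta*(g-g*f)=2q-\Delta*f .
\]
Together with the round, this gives a Poisson process with intensity $a+2q$, independent of the first children. The regulation is balanced. As $\Delta$ has mean zero, the retained fraction is $2q\,\E r(0)=q$.

\emph{Lower bound.} Take a balanced regulation with $\PP^0(N=0)\ge1/3$. Put $q=\PP^0(R=1)$, $\xi=\sum N(x)\delta_x$ and $\zeta=\sum R(x)\delta_x$. Then $\E^0N=1-q$, and the Cauchy--Schwarz inequality gives $\E^0(N^2)\ge\frac32(1-q)^2$.

Fix an even Schwartz function $\varphi\ge0$ with $\hat\varphi$ compactly supported and $\int\varphi=1$, dilated so that $\int\varphi^2=8$. Keeping only the diagonal terms, we have
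\begin{equation}\label{e:low}
\E\{\xi(\varphi)^2\}\ge\E^0(N^2)\int\varphi^2\ge12(1-q)^2 .
\end{equation}
Define $h$ by $\hat h=\hat\varphi/\hat f$. Then $f*h=\varphi$, $\int h=1$, and $|h(x)|\le e^{C\sigma^2}(1+\|x\|)^{-d-1}$.

Given $(G,N,R)$, the variable $G'(h)$ has mean $\zeta(h)+\xi(\varphi)$. Its conditional variance has expectation $(1-q)(\int h^2-8)$. As $G'$ is Poisson, $\E\{G'(h)^2\}=1+\int h^2$. Hence
\begin{equation}\label{e:up}
\E\bigl[\{\zeta(h)+\xi(\varphi)\}^2\bigr]\le9+q\int h^2 .
\end{equation}
The variable $U=\int(1+\|x\|)^{-d-1}\zeta(\mathrm dx)$ has $\E U=Cq$. Also $\E U^3\le C$, because the retained points belong to $G$. Thus $\E U^2\le(\E U\,\E U^3)^{1/2}\le C\sqrt q$, and $\zeta(h)$ has $L^2$ norm at most $e^{C\sigma^2}q^{1/4}$. By \eqref{e:low}, \eqref{e:up} and the triangle inequality,
\[
\sqrt{12}-3\le e^{C\sigma^2}q^{1/4}.
\]
This gives $q\ge e^{-C\sigma^2}$.\hfill$\square$

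\appendix

\section{Sampling a field with few frequencies}\label{a:sampling}

We prove Lemma~\ref{l:sampling} using two standard facts.
\begin{itemize}
\item If $V$ is a vector space of real functions of dimension $n$, the sets $\{v>0\}$, $v\in V$, form a class of Vapnik--Chervonenkis (VC) dimension at most $n$ \cite[Theorem~7.2]{Dud}.
\item If $X_1,\ldots,X_M$ are IID and $\mathcal A$ is a class of VC dimension at most $n$, where $n\ge1$, then
\[
\E\sup_{A\in\mathcal A}\bigl|\#\{i:X_i\in A\}-M\,\PP(X_1\in A)\bigr|\le C\sqrt{Mn}
\]
with $C$ absolute \cite[Theorem~8.3.23]{Ver}.
\end{itemize}
If $M$ is Poisson, then $\E|M-\E M|\le\sqrt{\E M}$. So the second fact also holds for a finite Poisson process, with $M$ replaced by $\E M$ and $C$ by $C_0=C+1$.

Let $Y_t$ be the $t\mathbb Z^d$-periodic extension of the restriction of $Y$ to $Q_t$. Then $\psi*Y_t$ lies in the non-random space $V_t$ of real trigonometric polynomials with frequencies in $F\cap t^{-1}\mathbb Z^d$. Its dimension $n_t$ is the number of these frequencies. Since $F$ is compact, $\limsup n_t/t^d\le|F|$.

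For $x\in Q_t$,
\[
|\psi*Y(x)-\psi*Y_t(x)|\le2\|Y\|_\infty\int_{\R^d\setminus Q_t}|\psi(x-z)|\dd z .
\]
The right side is non-random, and its integral over $Q_t$ is $o(t^d)$. The function $J(s)=\min(s_-,1)$ is $1$-Lipschitz. So Campbell's theorem gives
\begin{multline*}
t^d\,\bigl|a\E u(0)-\lambda\E^0\{\bar w(0)u(0)\}\bigr|\\
\le\E\sup_{v\in V_t}\Bigl|a\int_{Q_t}J(v(x))\dd x-\sum_{y\in\eta\cap Q_t}\bar w(y)J(v(y))\Bigr|+o(t^d).
\end{multline*}
By continuity, the supremum may be restricted to a countable dense subset of $V_t$. Write
\[
\bar w\,J(v)=\int_0^1\!\!\int_0^1\one\{\bar w>r\}\,\one\{v<-s\}\dd r\dd s .
\]
For fixed $r$, the points with $\bar w>r$ form a Poisson process with some intensity $\lambda_r\le\lambda$, and $\int_0^1\lambda_r\dd r=a$. For fixed $s$, the sets $\{v<-s\}$, $v\in V_t$, form a class of VC dimension at most $n_t+1$. The expected supremum is therefore at most $C_0\{\lambda t^d(n_t+1)\}^{1/2}$. Divide by $t^d$ and let $t\to\infty$.\hfill$\square$

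\section{Marks tested at many frequencies}\label{a:diagonal}

We prove Lemma~\ref{l:diagonal}. Put $W=\{B(v,v)+\E^0(v^2)\}^{1/2}$. Split $G\cap Q_t$ into $X_1$ and $X_2$ by fair coins independent of $(G,u,v)$. These are independent Poisson processes on $Q_t$ with intensity $\rho/2$. For $c\in\R^{X_2}$, with Euclidean norm $\|c\|$, let
\[
V_c(x)=\sum_{y\in X_2}c(y)k(x-y),\qquad
Z=\sup_{\|c\|\le1}\Bigl|\sum_{x\in X_1}|V_c(x)|-\frac\rho2\int_{Q_t}|V_c|\Bigr| .
\]
We also write $v$ for the restriction of the marks $v$ to $X_2$. An ordered pair of distinct points falls in $X_1\times X_2$ with probability $1/4$. As $|u|\le1$,
\begin{equation}\label{e:decouple}
\begin{aligned}
\Bigl|\E\sum_{\substack{x,y\in G\cap Q_t\\x\ne y}}u(x)v(y)k(x-y)\Bigr|
&\le4\,\E\sum_{x\in X_1}|V_v(x)|\\
&\le2\rho\,\E\int_{Q_t}|V_v|+4\,\E(\|v\|Z).
\end{aligned}
\end{equation}

Since $\kappa^2\le\delta\kappa$, Plancherel's theorem gives
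\[
\int V_v^2\le\delta\sum_{y,y'\in X_2}v(y)v(y')k(y-y').
\]
Averaging over the coins, the right side has mean $\frac14\delta\rho t^d\{W^2+o(1)\}$. By the Cauchy--Schwarz inequality, the first term in the last line of \eqref{e:decouple} is at most $\rho t^d\sqrt{\rho\delta}\,\{W+o(1)\}$.

The variable $Z$ does not involve the marks. Let $X_1'$ be a copy of $X_1$, independent of everything else. The signed measure $X_1-X_1'$ can be written as $\sum_{x\in X}\epsilon_x\delta_x$, where $X$ is Poisson on $Q_t$ with intensity $\rho$ and the $\epsilon_x$ are independent fair signs.

We use the contraction principle \cite[Theorem~4.12]{LT} in the following form: for a bounded set $\mathcal T\subset\R^n$,
\[
\E\sup_{z\in\mathcal T}\Bigl(\sum_i\epsilon_i|z_i|\Bigr)^2\le4\,\E\sup_{z\in\mathcal T}\Bigl(\sum_i\epsilon_iz_i\Bigr)^2 .
\]
Jensen's inequality and this principle yield
\begin{align*}
\E Z^2&\le\E\sup_{\|c\|\le1}\Bigl\{\sum_{x\in X}\epsilon_x|V_c(x)|\Bigr\}^2
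\le4\,\E\sum_{y\in X_2}\Bigl\{\sum_{x\in X}\epsilon_xk(x-y)\Bigr\}^2\\
&\le4\cdot\frac{\rho t^d}2\cdot\rho\int k^2\le2\rho^2\delta t^d .
\end{align*}
As $\E\|v\|^2=\frac12\rho t^d\,\E^0(v^2)$, we get $4\E(\|v\|Z)\le4\rho t^d\sqrt{\rho\delta}\,W$.

Since $k(0)=1$, the terms with $x=y$ contribute $\E^0(uv)$ to $B(u,v)$. Dividing \eqref{e:decouple} by $\rho t^d$ and letting $t\to\infty$ proves the lemma.\hfill$\square$

\end{document}
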